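# Two-Way Streets: Edge-Confluent Flows Are Within a Factor of Two of Splittable Flows in Undirected Networks with Uniform Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow toward a sink is *confluent* if each node has one next hop. It is *edge-confluent* if each node has one next hop for each incoming link. In directed networks, either restriction can raise congestion by an unbounded factor. We show that the two notions behave very differently in undirected networks with uniform link capacities, where a link may be used in both directions.

Our main result is that every single-sink instance on such a network has an edge-confluent flow of congestion at most $\max\{2C,d_{\max}\}$ per direction. Here $C$ is the optimal splittable congestion and $d_{\max}$ is the largest supply. The factor 2 is tight, and the rounding takes near-linear time. The best previous bound was logarithmic. With a larger constant we also control node congestion and preserve any nonnegative linear cost to within $1+\varepsilon$. This yields a deterministic $O(\log m/\log\log m)$-approximation for any number of destinations, where $m$ is the number of links.

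In contrast, multi-sink confluent flow has no constant-factor approximation on undirected planar networks unless P = NP, even with unit supplies. Unless NP has subexponential-time algorithms, it has no $o(\log n/\log\log n)$-approximation on $n$-node planar networks. This is within an $O(\log\log n)$ factor of the known upper bound.

## 1 Introduction

We begin with three settings. *Scenario 1:* A backbone router keeps a forwarding table on each line card. The tables are usually identical, but they need not be. *Scenario 2:* At a junction of corridors, a separate exit sign faces each approach, so people arriving from the north and from the east can be sent different ways. *Scenario 3:* A freight terminal does not sort parcels. Everything on an inbound truck that is addressed to a given hub is moved to a single outbound truck.

In all three, the next hop depends on the destination and on the link of arrival. Traffic carries no record of its origin, and streams that have shared a link in the same direction never separate. Such flows are *edge-confluent*. The settings also have in common that their links can be traversed both ways.

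Chen, Rajaraman and Sundaram [3] asked how much congestion is caused by destination-based routing. They studied *confluent* flows, in which the next hop ignores the link of arrival. Compared with splittable flows, confluence can lose a factor of $\Omega(n)$ in edge congestion [14]. In node congestion the worst-case loss is $\Theta(\log n)$ [2, 3]. The closing section of [3] defines edge-confluence and asks how the two notions are related. It also asks about confluent flows in planar networks and meshes.

For directed networks, edge-confluence still loses a logarithmic factor. We show that in undirected networks with uniform capacities the worst-case loss is exactly two. For confluent flows, on the other hand, even undirected planar networks are nearly as hard as arbitrary directed ones.

**Our results.** All networks below are undirected. Edge congestion is the largest load on a link in one direction, so capacities are uniform. Parallel links are allowed and count as separate ports.

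- Every single-sink instance has an edge-confluent flow of edge congestion at most $\max\{2C,d_{\max}\}$, where $C$ is the splittable optimum and $d_{\max}$ is the largest supply. This gives a 2-approximation algorithm. The constant 2 in the bound cannot be lowered, even for unit supplies (Sections 2 and 3).

- There is an edge-confluent flow whose node congestion is at most 8 times the splittable optimum. With a factor of $O(1/\varepsilon^2)$ in place of 8, we can also preserve arbitrary nonnegative link and node costs to within $1+\varepsilon$. Total latency is one such cost (Section 4).

- For many commodities, each with its own sink, we give a deterministic $O(\log m/\log\log m)$-approximation for edge congestion, and likewise for node congestion. Moreover, suppose that every supply, and the splittable load of every single commodity on every link, is at most $\Delta$. Then each link's total load $L$ becomes at most $(1+2\varepsilon)L+O(\varepsilon^{-3}\Delta\log m)$ (Section 5).

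- Multi-sink confluent flow has no constant-factor approximation unless P = NP, and no $o(\log n/\log\log n)$-approximation unless NP $\subseteq$ SUBEXP. This holds on planar networks of degree four with unit supplies, and on subgraphs of the mesh with 0/1 supplies (Section 6).

The main algorithm writes a basic splittable flow as the sum of an integral flow and a correction that moves toward the roots of a forest. The two parts never use a link in the same direction, so the port of arrival tells a node which part it is seeing. The correction may run against the original flow, which can be expensive. To preserve costs, we use a deferred-acceptance procedure that permits backward traffic only next to much heavier forward traffic.

**Related work.** Chen et al. [2] round any splittable flow with $k$ sinks to a confluent flow, losing a factor of $1+\ln k$ in node congestion. They also prove logarithmic hardness for directed networks. Applied to the directed line graph, their algorithm gives an edge-confluent flow of congestion $O(\log m)\cdot\max\{C,d_{\max}\}$. To our knowledge this was also the best bound for undirected networks. Confluent rounding in undirected graphs has recently been used to approximate spanning tree congestion [1].

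Constant factors are known for other relaxations of confluence. Unsplittable flows [5, 11] let the route depend on the source, and bifurcated flows [6] let a node split traffic between two next hops. For many commodities, [3] gives an $O(\log n)$-approximation for confluent flows when every link can carry the entire supply of any commodity. Our multicommodity ratio equals that of Raghavan and Thompson [16] for the special case of one source per commodity.

Confluent flows with non-uniform capacities are studied in [8, 18, 19]. Edge-confluence appears in [8, 18] as a device within proofs. The undirected hardness results of [18] rely on unequal capacities, which ours does not. Per-interface tables have been proposed for traffic engineering by Raza and Chuah [17].

We borrow several ideas. Rounding along the forest of a basic solution goes back at least to [12], and grouping small supplies along a tree appears in [11]. Deferred acceptance is due to Gale and Shapley [7]; a different proposal algorithm is used for confluent flows in [19]. Enlarging capacities in order to pay for dual variables follows [13, 21]. Section 5 uses a pessimistic estimator in the style of [15]. Our hardness proof uses recursive amplification, as does [2], with a gadget related to reductions for disjoint connected subgraphs [9].

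## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected multigraph with $n$ nodes and $m$ *links*. Each link consists of two opposite *arcs*. There is a sink $t$, and every other node $v$ has a rational supply $\mathit{sup}(v)\ge0$. The largest supply is $d_{\max}>0$.

A *splittable flow* $f$ assigns nonnegative values to arcs so that nothing leaves $t$ and the net out-flow of each $v\ne t$ is $\mathit{sup}(v)$. The load $f(e)$ of a link is the sum over its two arcs. The load $f(v)$ of a node is the sum over the arcs leaving it. The edge congestion $EC(f)$ is the largest value on an arc, and the node congestion $NC(f)$ is the largest load of a node. We write $C=\min_f EC(f)$.

**Definition 2.1** *The* ports *of a node $v\ne t$ are its incoming arcs, together with one port for its own supply. A* table *maps ports of each node to arcs leaving that node. Suppose that following the table takes every positive supply to $t$. The flow that sends each supply along its resulting walk is called* edge-confluent.

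No such walk repeats an arc, since it would then cycle forever. The flow is *confluent* if all ports in use at a node are mapped to the same arc. Every edge-confluent flow has edge congestion at least $\max\{C,d_{\max}\}$.

**Observation 1** *In polynomial time, an edge-confluent flow can be modified so that every walk is a simple path, without raising the flow on any arc.*

**Proof:** Suppose a walk first reaches $v$ through port $a$ and, after a later visit, leaves along arc $b$. Map $a$ to $b$. Every walk through $a$ loses the same closed subwalk, and no other walk changes. The total length of the walks is at most $2mn$ and decreases at each step. ■

We therefore do not worry about repeated nodes.

**Basic separation results.** Three examples mark the limits of our main theorem.

*The factor 2 is necessary.* Join a hub to $t$ by $k$ parallel links, and attach to the hub $k+1$ paths of $W$ nodes each. Give every node other than $t$ unit supply. Then $C=((k+1)W+1)/k$. The supplies of one path enter the hub on a common arc, so in an edge-confluent flow they enter $t$ on a common arc. Some arc into $t$ therefore carries at least $2W$. The ratio $2W/C$ tends to 2 as $k$ and $W$ grow.

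*Both directions are necessary.* Take a complete binary tree of depth $h$, link each leaf to $t$, and subdivide each tree edge by a node of supply 1. All other supplies are zero. Sending all flow downward and splitting it evenly gives $C\le2$.

Now suppose each link may be used in one direction only, even a direction of our choosing. The walk of a topmost supply passes through at least $h-1$ other subdividing nodes. Both links at such a node are directed along the walk, so the node's supply joins it. The congestion is thus at least $h=\Omega(\log n)$.

*Uniform capacities are necessary.* Attach $U$ unit sources to a node $x$ by unit links. Join $x$ to $y$ by one link of capacity $U$, and join $y$ to $t$ by $U$ unit links. A splittable flow respects all capacities, but every edge-confluent flow puts load $U$ on a unit link.

## 3 Edge-confluent flow for undirected networks

**Theorem 1** *Given a splittable flow $f$ to a single sink in an undirected network, one can compute in $O(m\log m)$ arithmetic operations an edge-confluent flow $F$ with*
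$$EC(F)\le\max\{2\,EC(f),\,d_{\max}\}.$$

An optimal $f$ can be found by linear programming, which gives the following.

**Corollary 1.1** *Minimizing the edge congestion of a single-sink edge-confluent flow in an undirected network has a polynomial-time 2-approximation.*

Scale so that $f$ is at most 1 on every arc. Section 3.1 decomposes $f$, and Section 3.2 turns the decomposition into a table.

### 3.1 Lanes and climbing arcs

We start with a standard fact, proved in Appendix A.

**Lemma 3.1** *In $O(m\log m)$ operations, $f$ can be replaced by a splittable flow that is at most 1 on every arc, uses no new arc, and has two further properties:*

1. *the arcs with positive flow form an acyclic graph;*
2. *the links with load strictly between 0 and 1 form a forest.*

Assume that $f$ has this form, and discard the links of load zero. Each remaining link has a *forward* arc, which carries its flow, and a *backward* arc. A link of load 1 is *saturated*.

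Let $T$ be the forest of unsaturated links, on the node set $V$. Root the component containing $t$ at $t$, and root the other components arbitrarily. For a non-root $v$, let $p(v)$ be its parent and $e_v$ the forest link joining them. Call $e_v$ *rising* if its forward arc is $(v,p(v))$, and *falling* otherwise. Define
$$g(v)=\begin{cases}f(e_v)&\text{if $e_v$ is rising,}\\ 1-f(e_v)&\text{if $e_v$ is falling,}\\ 0&\text{if $v$ is a root.}\end{cases}$$
Thus $0\le g(v)<1$.

The arcs $(v,p(v))$ are the *climbing arcs*. The forward arcs of saturated links and of falling links are the *lane arcs*. **No arc is of both kinds.** Indeed, a saturated link has no climbing arc, a rising link has no lane arc, and on a falling link the two are opposite.

For $v\ne t$, let $q(v)$ be the number of lane arcs leaving $v$ minus the number entering $v$.

**Lemma 3.2** *For every $v\ne t$, we have $q(v)\ge0$ and*
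$$\mathit{sup}(v)+\sum_{u:\,p(u)=v}g(u)=q(v)+g(v).\tag{1}$$

**Proof:** Send one unit along every lane arc and $g(u)$ along every climbing arc $(u,p(u))$. The net forward flow is 1 on a saturated link. It is $f(e)$ on a rising link $e$, and $1-(1-f(e))=f(e)$ on a falling link $e$. So the net out-flow of $v$ is $\mathit{sup}(v)$, which is (1). The left side of (1) is nonnegative and $g(v)<1$, so the integer $q(v)$ is nonnegative. ■

At each $v\ne t$, pair the incoming lane arcs with distinct outgoing lane arcs. Since the forward arcs are acyclic, this partitions the lane arcs into paths ending at $t$, which we call *lanes*. Exactly $q(v)$ lanes start at $v$. A node $v$ is a *depot* if $v=t$ or $q(v)\ge1$.

### 3.2 The routing

Each supply climbs the forest to the first depot it meets. If that depot is not $t$, the supply boards a lane there. Figure 1 gives the table.

> 1. Map every lane arc not entering $t$ to the next arc of its lane.
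> 2. The *feeder ports* of $v\neq t$ are its supply port, of size $\mathit{sup}(v)$, and the climbing arcs $(u,v)$ from its children, of size $g(u)$.
> 3. If $v$ is neither a depot nor a root, map its feeder ports to $(v,p(v))$.
> 4. If $v\ne t$ is a depot, put each feeder port in a bundle of its own. While there are more than $q(v)$ bundles, merge the two of least total size. Map the bundles to the first arcs of distinct lanes starting at $v$.

Figure 1: The table for Theorem 1.

**Lemma 3.3** *Every bundle is a single port or has total size less than 2.*

**Proof:** By (1), the sizes at $v$ sum to less than $q(v)+1$. A merge occurs only when there are at least $q(v)+1\ge2$ bundles. Their average size is then below 1, so the two smallest sum to less than 2. ■

**Proof of Theorem 1:** Scale so that $EC(f)=1$. The table is well defined because no arc is both a lane arc and a climbing arc.

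We claim that the flow through each feeder port is at most its size, and argue from the leaves of $T$ upward. Nothing climbs out of a depot. At any other node $v$ we have $q(v)=0$, so by (1) and induction its feeder ports deliver at most $g(v)$ in total. This proves the claim.

In particular, no flow climbs to or originates at a root that is not a depot. Every positive supply therefore reaches a depot, and from there it reaches $t$.

A climbing arc carries less than 1. A lane carries at most one bundle, so by Lemma 3.3 its load is at most $\max\{2,d_{\max}\}$. After Lemma 3.1, the only work beyond linear time is the merging, which uses a heap. ■

The proof also bounds the load of a link, summed over both directions, by $EC(f)+\max\{2\,EC(f),d_{\max}\}$.

## 4 Costs and node congestion

The routing of Section 3 may put a large load on a falling link on which $f$ is tiny. This does not affect the bound on edge congestion, but it can ruin costs and node loads. In this section a *resource* is a link or a node. Given costs $\ell(r)\ge0$ on resources, write $\mathrm{cost}(f)=\sum_r\ell(r)f(r)$.

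**Theorem 2** *Let $f$ be a splittable flow to a single sink in an undirected network. Let $\Delta$ be an upper bound on every supply and on every link load $f(e)$. For any nonnegative costs and any $\varepsilon\in(0,1]$, one can compute in polynomial time an edge-confluent flow $F$ such that*
$$\mathrm{cost}(F)\le(1+\varepsilon)\,\mathrm{cost}(f)\qquad\text{and}\qquad F(r)\le\frac{43}{\varepsilon^2}\,\Delta\left\lceil\frac{f(r)}{\Delta}\right\rceil\quad\text{for every resource }r.$$
*If the cost guarantee is dropped, $43/\varepsilon^2$ can be replaced by 8.*

After opposite flows on each link are cancelled, $\Delta=NC(f)$ is a valid choice. We obtain the following.

**Corollary 2.1** *In an undirected network, every single-sink splittable flow $f$ can be rounded to an edge-confluent flow of node congestion at most $8\,NC(f)$.*

The proof has three steps. Section 4.1 makes the backward flow on each link small compared with the forward flow, so that loads are comparable to net flows. Section 4.2 bounds the cost of the net flow. Section 4.3 combines the two.

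### 4.1 Limiting backward flow

Write $F^+(e)$ and $F^-(e)$ for the flows on the forward and backward arcs of $e$.

**Lemma 4.1** *Let $x$ be an acyclic splittable flow. Suppose that all its arc values and all supplies are at most 1, and let $\theta>1$. In polynomial time one can find an edge-confluent flow $F$ that uses only links used by $x$ and satisfies, with directions taken from $x$,*
$$F^+(e)\le\theta+1\qquad\text{and}\qquad F^-(e)\le F^+(e)/\theta\qquad\text{for every link }e.$$

**Proof:** Build the forest, lanes and bundles of Section 3 from $x$. They stay fixed throughout. Every bundle has size less than 2.

A *gate* is a node $v$ that is not a depot and whose parent link is falling. The *lane of $v$* is the lane containing the arc $(p(v),v)$. A gate is either *open* or *closed*. A closed gate behaves as in Figure 1. An open gate instead maps all its feeder ports to the arc on which its lane leaves it.

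Each supply now climbs to the first depot or open gate, and boards a lane there unless it has reached $t$. Whichever gates are open, the induction in the proof of Theorem 1 applies. Thus we have an edge-confluent flow, every climbing arc carries less than 1, and less than 1 boards at any open gate.

Begin with all gates open, and repeat the following step for as long as possible:

> If $v$ is an open gate and the arc $(p(v),v)$ carries at least $\theta$, close $v$ and recompute the flow.

There are at most $n$ steps.

We claim that once a lane arc carries at least $\theta$, it always does. Consider the closing of a gate $w$. Only the supplies that boarded at $w$ change their walks. So the amount boarding at any other gate, or at the start of any lane, does not decrease. A lane arc can therefore lose flow only if it comes after $w$ on the lane of $w$. Such an arc still carries at least as much as $(p(w),w)$. That arc carried at least $\theta$ and has lost nothing. The claim follows.

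Consider the final flow. A lane with no open gate carries less than $2<\theta+1$. On any other lane, less than $\theta$ arrives at the last open gate, less than 1 boards there, and nothing boards afterward. A rising link carries less than 1. Hence $F^+(e)\le\theta+1$ for every link.

Finally, $F^-(e)>0$ only if $e=e_v$ for a closed gate $v$. In that case $F^-(e)<1$, while $F^+(e)\ge\theta$ by the claim. ■

### 4.2 Bounding the cost of the net flow

Scale so that $\Delta=1$. Cancel the directed cycles of $f$, which raises no load, and discard unused links and nodes. Build a directed acyclic network $D$ as follows.

- Replace each $v\ne t$ by two nodes $v^{\rm in}$ and $v^{\rm out}$, and put its supply at $v^{\rm in}$. Set $t^{\rm in}=t$.
- Add $\lceil f(v)\rceil$ parallel *internal* links from $v^{\rm in}$ to $v^{\rm out}$, each of cost $\ell(v)$.
- For each link $e$ on which $f$ flows from $u$ to $v$, add a link from $u^{\rm out}$ to $v^{\rm in}$ of cost $\ell(e)$.

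Spreading $f(v)$ evenly over the internal links of $v$ lifts $f$ to a flow $f_0$ in $D$. It is at most 1 on every link, and its cost is $\mathrm{cost}(f)$.

Fix $\lambda>1$. Let $x$ be a minimum-cost flow for the same supplies in the directed network $D$, when every link has capacity $\lambda$.

**Lemma 4.2** *Let $z$ be any nonnegative flow in $D$ for these supplies that uses only links used by $x$. It need not obey any capacities. Then*
$$\sum_e\ell(e)z(e)\le\frac{\lambda}{\lambda-1}\,\mathrm{cost}(f).$$

**Proof:** Linear programming duality gives potentials $\pi$ with $\pi(t)=0$ and prices $y\ge0$ such that every link $e=(u,v)$ of $D$ satisfies:

- $\pi(u)-\pi(v)\le\ell(e)+y(e)$, with equality if $x(e)>0$;
- $x(e)=\lambda$ if $y(e)>0$.

Let $\Pi=\sum_v\mathit{sup}(v)\pi(v)$. Every flow $x'$ for these supplies satisfies
$$\Pi=\sum_{e=(u,v)}x'(e)\bigl(\pi(u)-\pi(v)\bigr).$$
Taking $x'=x$ gives $\Pi\ge\lambda\sum_e y(e)$. Taking $x'=f_0$ then gives
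$$\Pi\le\mathrm{cost}(f)+\sum_e y(e)\le\mathrm{cost}(f)+\Pi/\lambda,$$
so $\Pi\le\frac{\lambda}{\lambda-1}\mathrm{cost}(f)$. Taking $x'=z$ gives $\Pi=\sum_e z(e)(\ell(e)+y(e))\ge\sum_e\ell(e)z(e)$. ■

### 4.3 Proof of Theorem 2

Apply Lemma 4.1, scaled by $\lambda$, to the flow $x$ in the undirected version of $D$. Let $F$ be the result and let $z=F^+-F^-$. Then $z$ is a nonnegative flow on the support of $x$, and on every link
$$z\le\lambda(\theta+1),\qquad F^+\le\frac{\theta}{\theta-1}\,z,\qquad F^-\le\frac{1}{\theta-1}\,z.\tag{2}$$

Deleting the internal arcs from each walk gives walks in $G$. Two of these that share an arc agree from that arc onward, so they form an edge-confluent flow in $G$. We also call it $F$.

Put $\gamma=(\theta+1)/(\theta-1)$. For a link $e$ of $G$, (2) gives $F(e)\le\gamma z(e)$.

For a node $v\neq t$, let $Z_v$ be the sum of $z$ over its internal links. By conservation, $z$ sums to $Z_v$ over the links leaving $v^{\rm out}$, and to at most $Z_v$ over the links entering $v^{\rm in}$. Flow leaves $v$ forward along the former links and backward along the latter. Hence
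$$F(v)\le\frac{\theta}{\theta-1}Z_v+\frac{1}{\theta-1}Z_v=\gamma Z_v.$$

By (2) and Lemma 4.2, it follows that
$$F(r)\le\gamma\lambda(\theta+1)\lceil f(r)\rceil\quad\text{for all }r,\qquad\mathrm{cost}(F)\le\gamma\,\frac{\lambda}{\lambda-1}\,\mathrm{cost}(f).$$

Set $\lambda=1+3/\varepsilon$ and $\theta=1+6/\varepsilon$. The cost factor is $(1+\varepsilon/3)^2\le1+\varepsilon$. The load factor is at most $\frac43\cdot\frac4\varepsilon\cdot\frac8\varepsilon<43/\varepsilon^2$.

If costs do not matter, skip Lemma 4.2 and take $x=f_0$, $\lambda=1$ and $\theta=3$. The load factor is then 8. ■

## 5 Multicommodity edge-confluent flows

Now let there be $k$ commodities. Commodity $i$ has its own sink, supplies and table, and $d_{\max}$ denotes the largest supply of any commodity at any node. Loads add over commodities.

**Theorem 3** *In an undirected network, let $R$ be either $E$ or $E\cup V$. Let $f_1,\dots,f_k$ be splittable flows for the commodities, and let $L(r)=\sum_i f_i(r)$. Suppose that $d_{\max}\le\Delta$ and that $f_i(r)\le\Delta$ for all $i$ and all $r\in R$. For rational $\varepsilon\in(0,1]$ and $\beta>0$, a deterministic polynomial-time algorithm finds edge-confluent flows $F_1,\dots,F_k$ such that, for all $r\in R$,*
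$$\sum_iF_i(r)\le\frac{(1+\varepsilon)\beta L(r)+43\,\varepsilon^{-2}\Delta\ln|R|}{\ln(1+\beta)}.$$
*The flow $F_i$ is chosen without reference to later commodities.*

**Proof:** Let $B=43\Delta/\varepsilon^2$, and let $w_0(r)=1$ for $r\in R$. For $i=1,\dots,k$, give cost zero to resources outside $R$, and give each $r\in R$ the cost
$$\ell_i(r)=\frac{w_{i-1}(r)}{1+(1+\varepsilon)\beta f_i(r)/B}.$$
Obtain $F_i$ from Theorem 2 with these costs, and put $w_i(r)=\ell_i(r)(1+\beta F_i(r)/B)$. The weights are products of $O(k)$ rationals of polynomial size, so the algorithm runs in polynomial time.

The cost guarantee gives
$$\sum_{r\in R}w_i(r)\le\sum_{r\in R}\ell_i(r)\bigl(1+(1+\varepsilon)\beta f_i(r)/B\bigr)=\sum_{r\in R}w_{i-1}(r).$$
Hence $w_k(r)\le|R|$ for every $r\in R$, which means that
$$\prod_i\bigl(1+\beta F_i(r)/B\bigr)\le|R|\prod_i\bigl(1+(1+\varepsilon)\beta f_i(r)/B\bigr)\le|R|\,e^{(1+\varepsilon)\beta L(r)/B}.$$
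Theorem 2 also gives $F_i(r)\le B$. Since $1+\beta s\ge(1+\beta)^s$ for $s\in[0,1]$, the left side is at least $(1+\beta)^{\sum_iF_i(r)/B}$. Taking logarithms completes the proof. ■

**Corollary 3.1** *In undirected networks, multicommodity edge-confluent flow has a deterministic $O(\log m/\log\log m)$-approximation for edge congestion, and likewise for node congestion.*

**Proof:** Take an optimal splittable solution in which no commodity uses a link in both directions. Let $\Delta$ be the larger of its congestion and $d_{\max}$. This is a lower bound on the optimum.

Use $R=E$ for edge congestion and $R=E\cup V$ for node congestion. In both cases $f_i(r)\le\Delta$ and $L(r)\le2\Delta$ on $R$. Apply Theorem 3 with $\varepsilon=1$ and $\beta=1+\lceil\ln|R|\rceil$. ■

**Corollary 3.2** *Under the hypotheses of Theorem 3, one can achieve*
$$\sum_iF_i(r)\le(1+2\varepsilon)L(r)+86\,\varepsilon^{-3}\Delta\ln|R|\qquad\text{for all }r\in R.$$

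**Proof:** Take $\beta=\varepsilon$ and use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon/2)$. ■

Corollary 3.2 bounds each link separately, so it also applies to unequal capacities on link loads. If the splittable solution respects the capacities and each capacity is at least $\varepsilon^{-4}\Delta\ln m$, the rounded solution exceeds them by a factor of only $1+O(\varepsilon)$. The total supply of a commodity is unrestricted.

## 6 Multi-sink confluent flow for planar networks

We return to confluent flows, in the multi-sink form that [3] uses for special classes of networks. In an undirected network, this problem asks for a partition of the nodes into connected parts, each containing exactly one sink. We call such a partition *valid*. Its congestion is the largest total supply of a part.

The problem is solvable in polynomial time on trees [3], and it has an $O(\log n)$-approximation in general [2]. Let SUBEXP $=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$.

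**Theorem 4** *Consider multi-sink confluent flow on either of the following classes of undirected networks:*

1. *planar networks of maximum degree four, with unit supply at every node;*
2. *subgraphs of the two-dimensional mesh, with supplies in $\{0,1\}$.*

*There is no polynomial-time constant-factor approximation unless* P = NP. *There is no polynomial-time $o(\log n/\log\log n)$-approximation unless* NP $\subseteq$ SUBEXP. *Both statements also hold for the single-sink problem on general undirected networks with unit supplies.*

### 6.1 The construction

We reduce from planar monotone rectilinear 3SAT, which is NP-complete [4]. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing. In it, the variables are disjoint segments of the horizontal axis, positive clauses are joined to their variables from above, and negative clauses are joined from below.

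From a formula with variables $x_1,\dots,x_s$, in left-to-right order, build a graph $H$ as follows.

- Create nodes $a_0,\dots,a_s$. For each $i$, join $a_{i-1}$ to $a_i$ by an *upper* and a *lower* path. The upper path has one *occurrence node* for each positive occurrence of $x_i$, in the order of the drawing. The lower path has one for each negative occurrence. Each path also has one further internal node.
- For each clause, add a *clause node* adjacent to its occurrence nodes.
- To each occurrence node, attach a pendant *toll node*.

Clause nodes and toll nodes have supply 1, and all other nodes have supply 0. The *entrance* of $H$ is $a_0$. Its *exits* are $a_s$ and the toll nodes. Let $N$ be the number of nodes of $H$.

Let $G_0$ be a single sink of supply 0, which is its own entrance. To form $G_h$, take a copy of $H$ and join each of its exits by a link to the entrance of a separate copy of $G_{h-1}$. The entrance of $G_h$ is that of this top copy of $H$.

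The graph $H$ is planar and all joining links are bridges, so $G_h$ is planar. It has maximum degree four and $n_h\le(2N)^h$ nodes.

**Lemma 6.1** *If the formula is satisfiable, then $G_h$ has a valid partition of congestion at most 2 in which the part containing the entrance has supply 0.*

**Proof:** We use induction on $h$, the case $h=0$ being trivial. Partition each copy of $G_{h-1}$ inductively, and add each exit of $H$ to the entrance part of its copy.

Fix a satisfying assignment. Take the path from $a_0$ to $a_s$ that follows the lower path of each true variable and the upper path of each false one. Add this path to the part of $a_s$, whose supply remains 0.

Each clause has a true literal, and the occurrence node of that literal is not on the path. Add this occurrence node and the clause node to the part of the adjacent toll node. That part now has supply 2.

The remaining nodes have supply 0. Add them one at a time to adjacent parts. ■

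**Lemma 6.2** *If the formula is unsatisfiable, then in every valid partition of $G_h$ the part containing the entrance has supply at least $h$.*

**Proof:** Again we use induction, with $h=0$ trivial. Let $S$ be the part containing the entrance. Its sink lies in a copy $G'$ of $G_{h-1}$, attached at some exit $b$.

The only link leaving $G'$ has both ends in $S$. The partition therefore restricts to a valid partition of $G'$, whose entrance part is $S\cap G'$. By induction, this part has supply at least $h-1$.

It remains to show that $S$ contains a clause node or toll node of the top copy of $H$. Suppose it does not. Then $b=a_s$, and $S$ contains a simple path from $a_0$ to $a_s$ that avoids all clause nodes. For each variable, this path follows the whole upper path or the whole lower path. Call the variable true in the latter case and false in the former.

Some clause is false under this assignment, so all neighbors of its clause node lie in $S$. The clause node is not a sink, so its part contains one of its neighbors. It therefore belongs to $S$, a contradiction. ■

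### 6.2 Proof of Theorem 4

For the first class, attach a pendant path of $n_h$ new nodes to every node of supply 1, and then give every node unit supply. Degrees stay at most four. In a valid partition, each pendant path lies in the part of the node to which it is attached. The optimum is thus at most $3n_h$ if the formula is satisfiable, and at least $hn_h$ otherwise.

For the second class, we use the fact that a planar graph of maximum degree four has a subdivision that is a subgraph of a polynomial-size mesh, and that one can be found in polynomial time [22]. Subdividing links of $G_h$ by nodes of supply 0 does not change the optimum.

For the single-sink problem, take an instance of the first class and join all its sinks to a new node $t$. The optimum is again unchanged, since a subtree below $t$ that contains several old sinks can be split at no loss.

In each case we obtain a gap of at least $h/3$ on $n\le N^{ch}$ nodes, for an absolute constant $c$. Taking $h$ to be a large constant proves the first statement.

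For the second, fix $\delta>0$ and take $h=\lceil N^\delta\rceil$. For large $N$,
$$\frac{\log n}{\log\log n}\le\frac{ch\log N}{\log(ch\log N)}\le\frac{ch}{\delta}.$$
A ratio of $o(\log n/\log\log n)$ is therefore eventually below $h/3$. An algorithm with this ratio would decide the formula in time $2^{O(N^\delta\log N)}$. Since $\delta$ is arbitrary, NP $\subseteq$ SUBEXP would follow. ■

## 7 Discussion

It is observed in [3] that, in directed networks, confluent flow reduces to edge-confluent flow with no loss in approximation ratio. By Corollary 1.1 and Theorem 4, no such reduction exists within undirected networks unless P = NP.

Several questions remain. The factor 2 is tight as a comparison with splittable flows, but we have not shown that a better approximation ratio is hard to achieve. We also do not know the right dependence on $\varepsilon$ in Theorem 2.

For confluent flows in undirected networks, a factor of $\log\log n$ separates Theorem 4 from the algorithm of [2]. Our reduction uses meshes with links removed, and it says nothing about the full mesh.

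Finally, once the rooted forest of Section 3.1 is known, each node can compute its entries in Figure 1 from its own supply and incident links. A fast distributed version of Lemma 3.1, together with a rooting of the forest, would therefore give a distributed version of Theorem 1.

## A Proof of Lemma 3.1

First cancel all directed cycles of positive flow, including those formed by the two arcs of one link. This only lowers arc values, and it takes $O(m\log m)$ operations with dynamic trees [20]. Every link in use now has a forward direction.

Call a link *fractional* if its load is strictly between 0 and 1. Insert the fractional links one at a time into a forest. When an insertion would close a cycle, choose an orientation of that cycle and push flow around it. This raises the load of links directed along the orientation and lowers the load of the others. Stop as soon as some load reaches 0 or 1, and leave that link out of the forest.

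Each push preserves conservation and keeps all loads in $[0,1]$. No link changes direction, so the flow stays acyclic and uses no new arc. At the end, every fractional link belongs to the forest. Each insertion takes a constant number of dynamic-tree operations, as in the flow rounding procedure described in [10], for $O(m\log m)$ operations in total. ■
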